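# A Plateau in the Local Elimination of Path Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Path dependency in a neural network is easiest to eliminate when it involves few paths. This paper asks how many paths can remain once every dependency among at most $k$ paths is gone. For fixed depth $L$ and width $W$, the answer has order $W^{1+L/2}$ for *every* $k$ between $\log W$ and $W$. A constant factor in the number of paths therefore separates sets whose shortest dependency exceeds $W$ from sets that must contain one of size $O(\log W)$. General sparse vectors have no such plateau. The result survives edge-skipping. It extends to symmetric bottleneck networks of any depth, where the height of the plateau is determined within a factor $O(\sqrt L)$. For $k=4$ the exact order is $W^{1+\lceil 4L/3\rceil/2}$.

# 1 Introduction

The $\mathcal G$-SGD algorithm [3] trains a ReLU network through the values of a basis path set. A network with $m$ edges and $H$ hidden nodes has many paths, but they span a space of dimension only $m-H$ [2–4]. Zhu, Meng, Chen, Wang and Ma [1] construct a basis path set by merging the bases of substructures and discarding paths. Their Algorithm DEAH looks for one kind of dependency, the four-term relation $p_1-p_2=p_3-p_4$.

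Their path sets are specially built, which leaves open what such local elimination achieves in general. How large can a path set be if it has no four-term relation? How much is gained by also eliminating relations among ten paths, or a thousand?

The closest earlier work concerns arbitrary 0-1 vectors with $L$ ones. Feige [5] conjectured a trade-off between their number and the size of their shortest dependency modulo 2. After progress in [6–8], this *hypergraph Moore bound* was proved by Bandeira et al. [9] and by Schmidhuber and Hastings [10]. Up to logarithms the trade-off is a single power law in $k$. Applied directly to a network of width $W$ and depth $L\ge3$, it needs about $W^L$ paths to force a dependency of size $O(\log W)$. Among about $W^{1+L/2}$ paths it guarantees only one of size $O(W\log W)$.

We show that paths behave differently. For fixed $L\ge3$, the largest number of paths with no dependency among $k$ or fewer is as follows, up to constant factors.

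| Range of $k$ | Number of paths |
|---|---|
| $k=4$ | $W^{1+\lceil 4L/3\rceil/2}$ |
| $4\le k\le\log W$ | $W^{1+L/2+\Theta(1/k)}$ |
| $\log W\le k\le W$ | $W^{1+L/2}$ |
| $W\le k\le W^2$ | at least $W^L/k^{L/2-1}$; modulo 2, tight up to logarithms |

The contributions of this paper are the following: (i) a count of the minimal dependencies modulo 2 for arbitrary layer widths, which gives large path sets with no short dependency; (ii) upper bounds over the reals that meet this construction and establish the plateau; (iii) the exact order for four-term relations.

Several tools are borrowed. Counting tuples of paths by their collisions, with the parameter $\beta$ below, is familiar from products of random matrices [13]. The upper bound for even depth is an application of the Moore bound for graphs. For odd depth we pair paths, as is done for hyperedges in [7,8], and adapt the polynomial argument of [9] to a graph of prefixes and suffixes. Contribution (iii) adapts the work of Frankl and Füredi on union-free families [11], with a deletion step in the style of [12].

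# 2 Preliminary

A network $G$ has layers $O^0,\dots,O^L$ of widths $w_0,\dots,w_L$, where $L\ge2$. Consecutive layers are fully connected, and the edges from $O^{l-1}$ to $O^l$ form *level* $l$. There is no edge-skipping unless we say so. Let $P$ be the set of paths from the input layer to the output layer. We identify a path with its incidence vector on the edges. Put
$$N=|P|=\prod_{l=0}^L w_l,\qquad a_l=\prod_{i\le l}w_i,\qquad b_l=\prod_{i\ge l}w_i,\qquad \beta=\sum_{l=1}^{L-1}\frac1{w_l}.$$
Thus $a_l$ counts the *prefixes* from $O^0$ to $O^l$, and $b_l$ counts the *suffixes* from $O^l$ to $O^L$. Throughout, $k\ge4$ is an integer and $\mathrm e$ is Euler's number.

**Definition 1** ($k$-independent path set) A set $B\subseteq P$ is $k$-independent if every subset of at most $k$ paths is linearly independent over $\mathbb R$. The largest size of such a set is $f_k(G)$.

**Definition 2** (two variants) Define $f_k^{(2)}(G)$ in the same way over $\mathbb F_2$. Define $f_k^{\rm op}(G)$ as the largest size of a set in which no path is an integer combination of at most $k-1$ others.

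The second variant is the notion of path addition and removal in [1], because in an integer combination all additions can be done first. A real relation among paths gives an integer relation with coprime coefficients, which stays nontrivial modulo 2. Hence
$$f_k^{(2)}\le f_k\le f_k^{\rm op}.$$

The value of a path is the product of its weights. Taking logarithms and signs shows what the definitions mean for training. Independence over $\mathbb R$ says that the values can be set to arbitrary positive numbers. Independence over $\mathbb F_2$ says that they can be set to arbitrary nonzero numbers.

**Definition 3** (even circuit) An even circuit is a minimal nonempty set of paths covering every edge an even number of times.

Each path has one edge in level 1, so an even circuit has size $2r$. Distinct paths differ modulo 2, so $r\ge2$.

**Definition 4** (hourglass network) $G$ is an hourglass network with bottleneck $w$ if $w_l=w_{L-l}$ for all $l$ and $w=w_{\lfloor L/2\rfloor}=\min_l w_l$.

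Equal-width networks and symmetric autoencoders are examples.

# 3 Problem Statement

### 3.1 *Local Dependency Eliminating* Problem

Given $G$ and $k$, we aim to find a $k$-independent path set of size close to $f_k(G)$. For $k>m-H$ we have $f_k=m-H$. For smaller $k$, the excess over $m-H$ is the redundancy that tests on $k$ paths can miss.

### 3.2 Path Dependency among Four Paths

The shortest dependencies are exactly the four-term relations of [1].

**Claim 1** A linearly dependent set of at most four paths has exactly four, and they can be named so that $p_1+p_2=p_3+p_4$. The layers then split into three nonempty classes:

- $S$, where all four paths use the same node;
- $I$, where the nodes satisfy $p_1=p_3\ne p_2=p_4$;
- $J$, where they satisfy $p_1=p_4\ne p_2=p_3$.

**Proof:** Summing a relation over level 1 shows that its coefficients add up to zero. No 0-1 vector is a convex combination of others, so at least two coefficients are positive and two are negative. The relation is therefore $c_1p_1+c_2p_2=c_3p_3+c_4p_4$ with all $c_i>0$.

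The same relation holds for node incidence vectors. So in each layer $p_1,p_2$ use the same set of nodes as $p_3,p_4$, and the layer lies in $S$, $I$ or $J$. Since $p_1\ne p_4$ and $p_1\ne p_3$, both $I$ and $J$ are nonempty. This forces $c_1=c_2=c_3=c_4$.

If a layer of $I$ were adjacent to a layer of $J$, the edge of $p_1$ between them would lie on neither $p_3$ nor $p_4$. Hence $S$ is nonempty. ∎

In particular $f_4=f_4^{\rm op}$. The four paths must meet at a hidden node. Lemma 1 in Appendix B extends this to longer dependencies: the $2r$ paths of an even circuit need at least $r-1$ coincidences at hidden nodes, beyond those forced by pairing their edges. This cost is the cause of the plateau.

# 4 Sampling and Eliminating Algorithm (SE)

For real $K\ge k$ put
$$\gamma=\frac{\mathrm e}{K}\prod_{l=1}^{L-1}\Big(1+\frac K{w_l}\Big).\tag{1}$$
Then $\gamma\ge\beta$, so $N\gamma\ge1$. Algorithm SE is the usual deletion method, with its sampling rate set by Lemma 1. We use it to prove existence and make no claim about its running time.

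**Algorithm SE**

**Input:** Network $G$, integer $k$ and real $K\ge k$

**Output:** Path set $B$

**% Step 1. (Sampling)** Let $y=(N\gamma)^{1/(k-1)}$. Put each path into $B$ independently with probability $\theta=\sqrt{y/(2N\gamma)}$.

**% Step 2. (Eliminating)** While $B$ contains an even circuit of size at most $k$, discard one of its paths.

**Theorem 1** For all widths and all $K\ge k$, Algorithm SE gives
$$f_k^{(2)}(G)\ge\tfrac12\sqrt{N/\gamma}\;(N\gamma)^{1/(2k-2)}.$$
In particular, $f_k^{(2)}(G)\ge\frac16\sqrt{N/\beta}$ whenever $k\le1/\beta$.

**Proof:** We have $1\le y\le N\gamma$, so $\theta\le1$. Any $k$ or fewer paths of the output are independent modulo 2.

Step 1 selects $\theta N=\sqrt{yN/(2\gamma)}$ paths on average. By Lemma 1, the expected number discarded is at most
$$\sum_{2\le r\le k/2}\theta^{2r}\frac{N^r\gamma^{r-1}}{2r}
=\frac1\gamma\sum_{2\le r\le k/2}\frac{(y/2)^r}{2r}
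\le\frac{y^{k/2}}{8\gamma}=\frac18\sqrt{\frac{yN}\gamma}.$$
Since $2^{-1/2}-1/8>1/2$, the first bound follows. For the second, take $K=1/\beta$, so that $\gamma\le\mathrm e^2\beta$. ∎

To bound $f_k$ from above, we cut the paths at a node or at an edge.

**Theorem 2** For all widths the following hold.

(a) If $1\le l\le L-1$, then
$$f_k^{\rm op}(G)\le3(a_l+b_l)N^{3/k}.$$

(b) If $1\le l\le L-2$, then
$$f_k(G)\le w_lw_{l+1}+7\big(a_l\sqrt{w_{l+1}}+b_{l+1}\sqrt{w_l}\big)N^{9/k}.$$

**Proof:** We call the edges of auxiliary graphs *links*.

(a) Regard each path of a set $B$ as a link between its prefix and its suffix at layer $l$. This gives a bipartite graph on $n=a_l+b_l\le2N$ vertices. Around a cycle, the alternating sum of the paths is zero. So if $B$ is admissible for $f_k^{\rm op}$, there is no cycle of length at most $k$. Fact 1 in Appendix A gives $|B|\le n+n^{1+1/\lfloor k/2\rfloor}\le3nN^{3/k}$.

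(b) For $k<6$ the bound exceeds $N$. Let $k\ge6$ and $\rho=\lfloor(k-2)/4\rfloor$, so that $\rho\ge k/9$. Write $u=w_l$, $v=w_{l+1}$, $a=a_l$ and $b=b_{l+1}$, so that $N=ab$. Each path is $p=x+e+y$, with a prefix $x$, a *middle edge* $e$ in level $l+1$, and a suffix $y$. Let $B$ be $k$-independent.

*Step 1: cleaning.* Take a maximal family of disjoint pairs $\{p,p'\}\subseteq B$ in which both paths have the same middle edge and the same suffix. Then $p-p'=x-x'$. Regard the pair as a link between the distinct prefixes $x$ and $x'$.

A cycle of $j$ links gives a relation with coefficients $\pm1$ on $2j$ distinct paths, so $j>2\rho$. By Fact 1 there are at most $2aN^{1/\rho}$ pairs. Discard their paths, and repeat with prefixes and suffixes exchanged. The remaining set $B'$ satisfies
$$|B\setminus B'|\le4(a+b)N^{1/\rho}.\tag{2}$$
Two paths of $B'$ with the same middle edge now have different prefixes and different suffixes.

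*Step 2: the pair graph.* Define a bipartite graph $Z$ with two kinds of vertices:

- ordered pairs $(x,x')$ of distinct prefixes ending at the same node;
- ordered pairs $(y,y')$ of distinct suffixes starting at the same node.

Their total number $n$ satisfies
$$n\le a^2/u+b^2/v,\qquad n\le a(a-1)+b(b-1)\le N^2.$$
For every ordered pair of distinct paths $p=x+e+y$ and $p'=x'+e+y'$ in $B'$, join $(x,x')$ to $(y,y')$ by a link of colour $e$. After cleaning, either end of a link and its colour determine $(p,p')$. So every colour class is a matching.

Let $M=|B'|$, and let $M_e$ of these paths have middle edge $e$. By Cauchy–Schwarz,
$$|E(Z)|=\sum_eM_e(M_e-1)\ge\frac{M^2}{uv}-M.$$

*Step 3: counting links.* Lemma 2 in Appendix B gives $|E(Z)|\le6n^{1+1/\rho}\le 6nN^{2/\rho}$. Hence
$$M(M-uv)\le6(a^2v+b^2u)N^{2/\rho},$$
and so $M\le uv+\sqrt6\,(a\sqrt v+b\sqrt u)N^{1/\rho}$. Adding (2) completes the proof, because $4+\sqrt6<7$. ∎

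The two theorems meet in our main result.

**Theorem 3** (plateau) Let $G$ be an hourglass network with bottleneck $w$. For $4\le k\le w/L$,
$$\frac1{6\sqrt L}\sqrt{wN}\;N^{1/(3k)}\ \le\ f_k^{(2)}(G)\ \le\ f_k(G)\ \le\ 15\sqrt{wN}\;N^{9/k}.$$
The upper bound holds for all $k$. The lower bound holds for all $k\le w$ if $1/(6\sqrt L)$ is replaced by $2^{-L/2}/3$.

**Proof:** We have $1/w\le\beta\le L/w$ and $N\ge w^3$. Thus $N\gamma\ge N/w\ge N^{2/3}$, and the last factor in Theorem 1 is at least $N^{1/(3k)}$. For $k\le w/L$ take $K=1/\beta$, which gives $\gamma\le\mathrm e^2L/w$. For $k\le w$ take $K=w$, which gives $\gamma\le\mathrm e2^{L-1}/w$. Both lower bounds follow.

For the upper bound there are two cases.

**Case 1** $L=2h$. Here $a_h=b_h=\sqrt{wN}$. Apply Theorem 2(a) with $l=h$.

**Case 2** $L=2h+1$. Here $a_h=b_{h+1}=\sqrt N$ and $w_h=w_{h+1}=w$. Also $w^2\le\sqrt{wN}$. Apply Theorem 2(b) with $l=h$. ∎

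Thus every set of more than $30\sqrt{wN}$ paths has a dependency among at most $\lceil9\log_2N\rceil$ of them. Yet some set of at least $\frac16\sqrt{wN/L}$ paths has no dependency among $w/L$ or fewer. For fixed $L$, the factor $N^{1/(3k)}$ shows that the plateau cannot begin before $k$ has order $\log N$.

For path addition and removal, the lower bounds hold unchanged, and so does the upper bound when $L$ is even. When $L$ is odd, Lemma 3 in Appendix B gives the plateau bound with an extra factor $O(\sqrt{\log N})$.

We next settle the case of four-term relations.

**Theorem 4** If all widths equal $W$, then
$$c_LW^{1+\lceil4L/3\rceil/2}\le f_4(G)\le2W^{1+\lceil4L/3\rceil/2},$$
where $c_L>0$ depends only on $L$.

**Proof:** Cut at the hidden layer $l=\lceil L/3\rceil$. The paths of a 4-independent set through one node of this layer form a bipartite graph with sides $W^l$ and $W^{L-l}$ and no 4-cycle. By Fact 2 it has at most
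$$W^{(L+l)/2}+W^{L-l}\le2W^{\lceil4L/3\rceil/2}$$
links. Sum over the $W$ nodes. The lower bound is Lemma 4 in Appendix C. ∎

**Corollary 1** (edge-skipping) Fix $L$. Let all widths equal $W$, let consecutive layers be fully connected, and add any edges that skip layers. Then
$$f_4=\Theta(W^{1+\lceil4L/3\rceil/2}),\qquad f_k=\Theta(W^{1+L/2})\quad\text{for }\log W\le k\le W.$$

**Proof:** The lower bounds are attained by paths that skip nothing. For the upper bounds, classify the paths by the set of layers they visit, which is their substructure in the language of [1]. There are at most $2^{L-1}$ classes. Each lies in a network of width $W$ and depth $j\le L$ without edge-skipping. For $j=1$ it has at most $W^2$ paths, and for $j\ge2$ Theorems 3 and 4 apply. The exponents increase with $j$, and $W^{9(j+1)/k}$ is bounded when $k\ge\log W$. ∎

**Corollary 2** (end of the plateau) Fix $L\ge3$ and let all widths equal $W$, with $W$ large. For $W\le k\le W^2$,
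$$c_L\frac{W^L}{k^{L/2-1}}\le f_k^{(2)}(G)\le C_L\frac{W^L}{(k/\log W)^{L/2-1}}.$$

**Proof:** For the lower bound take $K=k$ in Theorem 1, so that $\gamma\le\mathrm e2^{L-1}k^{L-2}/W^{L-1}$. The upper bound is Fact 3, applied to the paths as $L$-subsets of the $LW^2$ edges. ∎

# 5 Conclusion

At fixed depth, eliminating all four-term relations can leave about $W^{1+2L/3}$ paths in a space of dimension about $LW^2$. Eliminating relations of logarithmic size lowers this to order $W^{1+L/2}$. After that, in the worst case, examining all subsets of up to $W$ paths gains only a constant factor.

Three gaps remain. The bounds on the plateau differ by a factor $O(\sqrt L)$. Theorems 1 and 2 hold for all widths, but they need not match outside hourglass networks. Finally, the upper bound of Corollary 2 is quoted from [9,10], so it holds modulo 2 and locates the end of the plateau only within a logarithmic factor.

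# Appendix A

The following known results are used.

**Fact 1** (Moore bound, see [14]) Let $s\ge1$ be an integer. A loopless multigraph on $n$ vertices with no cycle of length at most $2s$ has at most $n+n^{1+1/s}$ links. Two parallel links count as a cycle.

**Fact 2** [15] A bipartite graph with sides $n_1,n_2$ and no 4-cycle has at most $n_1\sqrt{n_2}+n_2$ links.

**Fact 3** ([9, Theorem 1.2]; also [10]) For each $L\ge3$ there are constants $c,C$ with the following property. If $n\ge L$ and $1\le\ell\le n$, every family of at least $cn(n/\ell)^{L/2-1}$ subsets of size $L$ of an $n$-set has a nonempty subfamily of at most $C\ell\log n$ members covering every element an even number of times.

We also use the elementary fact that a graph with $n$ vertices and $\delta n>0$ links has a nonempty subgraph of minimum degree at least $\delta$.

# Appendix B

**Lemma 1** Let $K\ge2r$ and define $\gamma$ by (1). The number $C_r$ of even circuits of size $2r$ is at most $N^r\gamma^{r-1}/(2r)$.

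**Proof:** We count ordered even circuits $(p_1,\dots,p_{2r})$. For each level $l$, choose a perfect matching $\pi_l$ of $\{1,\dots,2r\}$ such that matched paths use the same edge in that level. The union of $\pi_1,\dots,\pi_L$ is connected. Otherwise one component would give a smaller set covering every edge evenly.

For hidden $l$, let $c_l$ be the number of components of $\pi_l\cup\pi_{l+1}$, and put $d_l=r-c_l\ge0$. The paths in one component use the same node of $O^l$. So the number of tuples compatible with given matchings is at most
$$w_0^rw_L^r\prod_{l=1}^{L-1}w_l^{c_l}=N^r\prod_{l=1}^{L-1}w_l^{-d_l}.\tag{3}$$

We claim that connectedness forces
$$\sum_ld_l\ge r-1.\tag{4}$$
Build a layered graph as follows. Its vertices in layers $0$ and $L$ are the pairs of $\pi_1$ and of $\pi_L$. Its vertices in a hidden layer $l$ are the components of $\pi_l\cup\pi_{l+1}$. Each pair of $\pi_l$ is a link joining the vertices of layers $l-1$ and $l$ that contain it.

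Every index traces a route through this graph. The routes cover all vertices, and matched indices share a link, so the graph is connected. It has $Lr$ links and $(L+1)r-\sum d_l$ vertices. This proves (4).

Next, fix a perfect matching $\pi$, and let $c(\pi,\pi')$ count the components of $\pi\cup\pi'$. The standard identity
$$\sum_{\pi'}x^{\,r-c(\pi,\pi')}=\prod_{i=1}^{r-1}(1+2ix)\tag{5}$$
follows by induction on $r$. If $\pi'$ matches a fixed point to its $\pi$-partner, removing both lowers $r$ and $c$ by one. For each of the other $2r-2$ choices, remove the two points and match their former $\pi$-partners. This lowers $r$ by one and preserves $c$.

Put $t=K/(2r)\ge1$. By (4), multiplying (3) by $t^{\sum d_l-(r-1)}$ does not decrease any connected term. We may then sum over all sequences of matchings. There are $(2r-1)!!$ choices of $\pi_1$, and (5) handles each later matching. Hence
$$(2r)!\,C_r\le\frac{N^r(2r-1)!!}{t^{r-1}}\prod_{l=1}^{L-1}\prod_{i=1}^{r-1}\Big(1+\frac{2it}{w_l}\Big)
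\le N^r(2r-1)!!\Big(\frac{2r\gamma}{\mathrm e}\Big)^{r-1},$$
where we used $2it\le K$. The lemma follows from $(2r)!=2^rr!\,(2r-1)!!$ and $r^r/r!\le\mathrm e^{r-1}$. ∎

The next two lemmas concern the pair graph $Z$ of Theorem 2(b). Write $[q]$ for the formal unit vector of an object $q$. Label the link of $(p,p')$ by $[p]-[p']\in\mathbb R^{B'}$ when it is traversed from $(y,y')$ to $(x,x')$, and by the negative in the other direction.

**Property 1** If the labels along a closed walk sum to $\lambda$, then $\sum_p\lambda_p\,p=0$.

**Proof:** Assign the edge vector $x-x'$ to the vertex $(x,x')$, and $y'-y$ to $(y,y')$. Their difference across the link is $p-p'$, because the middle edge cancels. The differences telescope. ∎

The difficulty is that $\lambda$ may be zero, so a short cycle of $Z$ need not give a dependency. We handle this with the dimension count of [9, Lemma 2.5], which here needs only cubic polynomials.

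**Lemma 2** If $B'$ is $k$-independent and $\rho\ge1$ is an integer with $4\rho+2\le k$, then $|E(Z)|\le6n^{1+1/\rho}$.

**Proof:** Assume $Z$ has a link, and take a subgraph $Z'$ of minimum degree at least $\delta=|E(Z)|/n$. Let $X$ be a ball of radius at most $\rho$ in $Z'$. We show that $X$ spans at most $3|X|$ links of $Z'$.

For $z\in X$, let $\varphi(z)\in\mathbb R^{B'}$ be the sum of the labels along a fixed shortest walk from the centre to $z$. A link inside $X$, together with two such walks, forms a closed walk of length at most $2\rho+1$. Its label sum involves at most $4\rho+2\le k$ paths. By Property 1 and $k$-independence, this sum is zero. So on every link inside $X$,
$$\varphi(x,x')-\varphi(y,y')=[p]-[p'].\tag{6}$$

For a vertex $z=(\omega,\omega')$ of either kind put $\chi(z)=[\omega]-[\omega']$. Define a linear map by $\partial[p]=[x]-[y]$ for $p=x+e+y$. By (6), $\chi-\partial\varphi$ is constant on $X$. So every coordinate $\chi_\omega$ is an affine function of $\varphi$.

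The indicator function of the vertex $(\omega,\omega')$ is
$$-\tfrac12\,\chi_\omega\,\chi_{\omega'}\,(1+\chi_\omega).$$
Therefore the monomials of degree at most 3 in the coordinates $\varphi_p$ span $\mathbb R^X$. Choose a basis of $|X|$ such monomials.

Suppose $t_e$ links inside $X$ have colour $e$. They form a matching, so the functions that are constant across each of them form a subspace of codimension $t_e$. By (6), this subspace contains every basis monomial that involves no path with middle edge $e$. So at least $t_e$ basis monomials involve such a path. Each monomial involves at most three middle edges, and hence $\sum_et_e\le3|X|$.

Now let $X_j$ be the ball of radius $j$ about a fixed vertex. All links meeting $X_j$ lie inside $X_{j+1}$, so $\delta|X_j|\le6|X_{j+1}|$ for $j<\rho$. Thus $(\delta/6)^\rho\le|X_\rho|\le n$. ∎

**Lemma 3** If $G$ is an hourglass network of odd depth with $N\ge2$, and $k\ge4\lceil2\log_2N\rceil$, then $f_k^{\rm op}(G)=O(\sqrt{wN\log N})$.

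**Proof:** Let $B$ be admissible for $f_k^{\rm op}$. Steps 1 and 2 of Theorem 2(b) still apply, since Step 1 uses only relations with coefficients $\pm1$. We replace Lemma 2 by the rainbow-walk argument of [16] and [8, Lemma 2.5].

Put $t=\lceil2\log_2N\rceil$, and suppose a subgraph of $Z$ has minimum degree at least $3t$. The colouring is proper, so at least $(2t)^t>n\,t!$ walks of length $t$ with distinct colours start at one vertex. Each set of $t$ colours belongs to at most $t!$ of these walks. So two of them have the same end and different colour sets.

Together they form a closed walk on which some colour occurs exactly once. Property 1 gives an integer relation among at most $4t\le k$ paths with a coefficient $\pm1$, a contradiction. Hence $|E(Z)|\le3tn$. Use this in Step 3, with the parameters of Case 2 of Theorem 3, noting that $N^{1/\rho}=O(1)$ in (2). ∎

# Appendix C

**Lemma 4** If all widths equal $W$, then $f_4(G)\ge c_LW^{1+\lceil4L/3\rceil/2}$.

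**Proof:** We may assume that $W$ is large in terms of $L$. Put $t=\lfloor L/3\rfloor$, and choose a power $q$ of 9 with $(L+1)W\le q<9(L+1)W$. Identify the nodes of $G$ with distinct elements of $\mathbb F_q$. For a path $p$, let $\sigma(p)$ be the sum of its nodes and let
$$F_p(X)=\prod_{v\in p}(X-v).$$

*Step 1: restricting node sums.* If $L\not\equiv2\pmod3$, put $P_0=P$. Otherwise identify the additive group of $\mathbb F_q$ with $\mathbb F_{\sqrt q}^2$. The parabola $\{(s,s^2)\}$ has $\sqrt q$ points. Since the characteristic is odd, in any translate of it $s_1+s_2=s_3+s_4$ implies $s_1\in\{s_3,s_4\}$. By averaging, some translate contains $\sigma(p)$ for at least $N/\sqrt q$ paths. Let $P_0$ consist of these paths.

*Step 2: random equations.* Let $\Phi$ be a uniformly random affine map from the monic polynomials of degree $L+1$ to $\mathbb F_q^t$. Put
$$B_0=\{p\in P_0:\Phi(F_p)=0\}.$$
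A given $p\in P_0$ lies in $B_0$ with probability $q^{-t}$. Conditional on this event, the linear part $\Phi_0$ of $\Phi$ is still uniform. Call $p$ *bad* if it lies in a four-term relation inside $B_0$.

*Step 3: the form of a relation.* Suppose $p=p_1$ is bad, with $S,I,J$ as in Claim 1. Grouping the factors by layers gives
$$F_{p_1}=cgh,\qquad F_{p_2}=cg'h',\qquad F_{p_3}=cgh',\qquad F_{p_4}=cg'h.$$
Here $c,g,h$ are determined by $p$ and $(S,I,J)$. The polynomials $g,g'$ are monic, coprime and of degree $|I|$. Likewise $h,h'$ are monic, coprime and of degree $|J|$. Put $A=g'-g$ and $D=h'-h$. These are nonzero, with $\deg A<|I|$ and $\deg D<|J|$. The map $\Phi_0$ vanishes on
$$cAh,\qquad cgD,\qquad cAD.\tag{7}$$
This condition depends only on the directions of $A$ and $D$, that is, on these polynomials up to nonzero scalars.

Since $S$ is nonempty, $|I|+|J|\le L$. So there are at most $4q^{L-2}$ pairs of directions. If $L=3t+2$, Step 1 gives $\sigma(p_1)\in\{\sigma(p_3),\sigma(p_4)\}$. Then $\deg A<|I|-1$ or $\deg D<|J|-1$, which leaves at most $8q^{L-3}$ pairs. In every case there are at most $8q^{3t-1}$ pairs. For $L=2$ there are none, so no path is bad. In the next step we may therefore assume $t\ge1$.

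*Step 4: the probability of a relation.* Consider a nontrivial linear relation
$$\alpha_1Ah+\alpha_2gD+\alpha_3AD=0.$$
If $\alpha_1=0$, then $\alpha_2g+\alpha_3A=0$, which is impossible by degree. The case $\alpha_2=0$ is symmetric. In particular, (7) always has rank at least 2.

As $\gcd(A,g)=\gcd(D,h)=1$, the relation forces $A\mid D$ and $D\mid A$. So $D=\mu A$ for a scalar $\mu\ne0$, and
$$\alpha_1h+\alpha_2\mu g+\alpha_3\mu A=0.$$
Since $\deg A<\min(\deg g,\deg h)$, the leading terms of $g$ and $h$ must cancel. Hence $A$ and $D$ are both proportional to the nonzero polynomial $h-g$.

Thus (7) has rank 3 for all pairs of directions except at most one. Summing over the at most $3^{L+1}$ choices of $(S,I,J)$,
$$\Pr(p\text{ is bad}\mid p\in B_0)\le3^{L+1}\big(8q^{3t-1}q^{-3t}+q^{-2t}\big)\le\frac{3^{L+3}}q\le\frac12 .$$

Discard the bad paths. By Claim 1 the remaining set is 4-independent, and its expected size is at least $|P_0|/(2q^t)$. For $L=3t$, $3t+1$ and $3t+2$, this is at least a constant times $W^{2t+1}$, $W^{2t+2}$ and $W^{2t+5/2}$ respectively. Each exponent equals $1+\lceil4L/3\rceil/2$. ∎
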